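# EXACT ALMOST SURE RATES FOR LOCATING A FIXED JUMP IN A GENERALIZED LINEAR MODEL WITH RANDOM DESIGN

Claude

*Autonomous unpublished manuscript*

ABSTRACT

The regression function of a generalized linear model is assumed to have one jump of fixed size and to be Hölder continuous elsewhere. The design is random, with a positive Hölder density. For smooth one-sided kernels and polynomially decreasing bandwidths, the criterion of Huh (2004) is approximated almost surely by compound Poisson processes. A series test decides which regular error bounds of order $n^{-1}\log\log n$ his estimator eventually satisfies. A second test decides which of these bounds are attainable by any estimator. The optimal estimator halves the iterated logarithm constant of maximum likelihood. The best constant among estimators with error $O_p(n^{-1})$ is also found, and it can be strictly larger. The lower bounds for arbitrary estimators hold at Lebesgue almost every location.

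*AMS 2000 subject classifications.* Primary 62G08, 62G20; Secondary 60F15, 62J12.

*Keywords.* Chernoff information, compound Poisson process, law of the iterated logarithm, one-sided kernel, strong approximation.

## 1. INTRODUCTION

Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be independent copies of $(X,Y)$, where $X$ has density $f$ on $[0,1]$. Given $X=x$, the response has law $P_{\eta(x)}$, where $P_\theta$ is a nondegenerate exponential family with densities

$$\exp\{y\theta-b(\theta)+c(y)\}.\tag{1.1}$$

The regression function is $m(x)=b'(\eta(x))$. The unknown function $\eta$ jumps at a point $\tau$, which is to be estimated from the first $n$ observations.

Huh (2004) estimated $\tau$ by maximizing the difference of two one-sided kernel fits, following Müller (1992) and Loader (1996). His main theorem asserts weak convergence of the localized criterion, and from it he derived the rate $n^{-1}$ in probability. The limit stated there is Brownian. For a fixed jump it has to be compound Poisson, as Grégoire and Hamrouni (2002) found for local linear fits.

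First order theory in distribution is now well developed. Gijbels *et al.* (1999) gave a two-stage method with rate $n^{-1}$, and Huh (2010) studied local likelihood further. Bayes estimators of a jump location are efficient, while maximum likelihood generally is not; see Ibragimov and Has'minskii (1981), Yu (2015) and Grønneberg *et al.* (2026). These results describe the error at one large sample size. They do not say how large it becomes along a growing sample. For triangular arrays, Ferger and Stute (1992) proved the almost sure bound $O(n^{-1}\log n)$; see also Ferger (2001). Duchi and Haque (2024) obtained time-uniform lower bounds, up to constants, in regular models. The closest exact result seems to be the test of Robbins and Siegmund (1972) for sample minima, which corresponds to a jump observed without noise.

This paper gives an almost sure form of Huh's theorem and determines the best possible almost sure accuracy. Let $\kappa=1-e^{-\mathcal C}$, where $\mathcal C$ is the Chernoff information between the response laws on the two sides of $\tau$. Let $a_n$ be a regular increasing sequence of order $\log\log n$. Under the conditions of Section 2, the bound

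$$|\widehat\tau_n-\tau|\le\frac{a_n}{2nf(\tau)\kappa}\quad\text{for all large }n,\text{ almost surely},\tag{1.2}$$

is attained without knowledge of $\eta$ or $f$ when

$$\sum_n n^{-1}a_n^{1/2}e^{-a_n}<\infty.\tag{1.3}$$

When the series diverges, every estimator violates (1.2) at almost every $\tau$, even if $\tau$ is the only unknown. Huh's estimator, maximum likelihood and the posterior mean all lose at least a factor two. For some pairs of response laws, the optimal constant is incompatible with the rate $n^{-1}$ in probability. The best constant under that requirement is determined as well.

Several ideas are borrowed. The optimal estimator adapts the balancing of two likelihoods used by Huber (1968). Chernoff and Kullback–Leibler exponents for error probabilities at a single sample size appear in Puhalskii and Spokoiny (1998) and Bahadur (1960), respectively. The upper bounds use the exit time device of Barndorff-Nielsen (1961), and the lower bounds use the second moment method of Kochen and Stone (1964).

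Section 2 gives the assumptions and the estimators, and Section 3 states the results. Section 4 treats computation and evaluates the constants in examples. The proofs are in Section 5.

## 2. MODEL AND ESTIMATION

Let $Q\subset(0,1)$ be a closed interval containing $\tau$ in its interior. The exponent $\beta\in(0,1]$ below need not be known.

(A1) The function $\eta$ takes values in a compact subset of the interior of the natural parameter space. It is Hölder continuous of order $\beta$ on $[0,\tau)$ and on $[\tau,1]$. Its one-sided limits $\theta_\pm$ at $\tau$ satisfy $\Delta=\theta_+-\theta_->0$.

(A2) The density $f$ is positive and Hölder continuous of order $\beta$ on $[0,1]$.

A downward jump is covered by changing the sign of $Y$. Put $m_\pm=b'(\theta_\pm)$ and $\Lambda=m_+-m_-$. Define

$$\widehat f_+(x)=\frac1{nh}\sum_{j\le n:\,X_j\ge x}K\Big(\frac{|X_j-x|}h\Big),\qquad 
\widehat m_+(x)=\frac1{nh\widehat f_+(x)}\sum_{j\le n:\,X_j\ge x}K\Big(\frac{|X_j-x|}h\Big)Y_j,$$

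and define $\widehat f_-$ and $\widehat m_-$ by summing over $X_j<x$ instead.

(A3) The kernel $K\ge0$ has a Lipschitz derivative on $[0,1]$ and vanishes on $[1,\infty)$. Moreover $K(0)>0$ and $\int_0^1K=1$.

(A4) For some $\gamma>0$, the bandwidth $h=h_n$ satisfies $n^{-1+\gamma}\le h\le n^{-\gamma}$ for large $n$.

Compared with Huh (2004), less smoothness is asked of $\eta$ and $f$, and $nh^2\to0$ is not needed. The smoothness of $K$, the condition $K(1)=0$ and the polynomial bounds on $h$ are additional. The kernel of his simulations satisfies (A3).

Huh's estimator $\widetilde\tau_n$ is the smallest maximizer over $Q$ of $\widehat\Lambda=\widehat m_+-\widehat m_-$. Here and below, a supremum reached as a one-sided limit counts as attained.

Three constants govern the results. Write $I(\theta,\theta')=(\theta-\theta')b'(\theta)-b(\theta)+b(\theta')$ for the Kullback–Leibler divergence. For $m_-<\mu<m_+$, let $\theta_\mu=(b')^{-1}(\mu)$ and

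$$\kappa_\pm(\mu)=1-\exp\{-I(\theta_\mu,\theta_\pm)\}.$$

The function $\kappa_+$ decreases, $\kappa_-$ increases, and they meet at $\mu_0=\{b(\theta_+)-b(\theta_-)\}/\Delta$. With $\mu_1=(m_-+m_+)/2$ and $I_0=\min\{I(\theta_-,\theta_+),I(\theta_+,\theta_-)\}$, put

$$\kappa=\kappa_\pm(\mu_0),\qquad \kappa_1=\min\{\kappa_+(\mu_1),\kappa_-(\mu_1)\},\qquad \chi=\min\{2\kappa,I_0\}.$$

By monotonicity and $1-e^{-t}<t$ for $t>0$,

$$\kappa_1\le\kappa<\chi\le2\kappa.\tag{2.1}$$

Let $\widehat\theta_\pm=(b')^{-1}(\widehat m_\pm(\widetilde\tau_n))$ and $\widehat f=\widehat f_+(\widetilde\tau_n)$. Substitution gives $\widehat\Delta$, $\widehat\mu_0$, $\widehat\kappa$ and $\widehat\chi$. If any ingredient is undefined, an estimator of $\tau$ is set equal to the midpoint of $Q$. On the window $W_n=\{x:|x-\widetilde\tau_n|\le2n^{-1}\log^2n\}$, the estimated log-likelihood of the location is

$$\widehat L_n(x)=\widehat\Delta\sum_{j\le n:\,X_j<x}(\widehat\mu_0-Y_j).$$

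Set $\widehat L_n=-\infty$ outside $W_n$. Let $\tau_n^M$ be its smallest maximizer, and let $\tau_n^B=\int xe^{\widehat L_n(x)}dx/\int e^{\widehat L_n(x)}dx$ be the posterior mean.

Write $\lambda_n=\log\log n$. Error bounds are described by sequences of the following kind.

(A5) For large $n$, $a_n$ is nondecreasing, $a_n/\sqrt n$ is nonincreasing, and $a_n/\lambda_n$ lies between two positive constants.

Put $r_n=(a_n-1)/(2n\widehat f\widehat\kappa)$. The proposed estimator balances the best likelihoods left outside an interval of radius $r_n$:

$$\widehat\tau_n=\inf\Big\{x:\ \sup_{t\le x-r_n}\widehat L_n(t)\ge\sup_{t\ge x+r_n}\widehat L_n(t)\Big\}.\tag{2.2}$$

A second construction corrects a given estimator $T_n$. Let $u_n=\lambda_n+\lambda_n^{3/4}$ and compute (2.2) with $a_n=u_n$. Put

$$D_n=\big\{x:\ |x-\widehat\tau_n|\le r_n,\ \widehat L_n(x)\ge\sup\widehat L_n-u_n-1\big\},\qquad 
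\rho_n=\frac{\lambda_n+2\lambda_n^{3/4}}{n\widehat f\widehat\chi}.$$

Define $T_n^*$ as the point nearest to $T_n$ among those $x$ for which $D_n\subset[x-\rho_n,x+\rho_n]$. Such points exist because $\rho_n\ge r_n$.

## 3. ASYMPTOTIC PROPERTIES

Let $\Pi_1,\Pi_2,\ldots$ be independent unit rate Poisson processes on the line. Each point $u$ carries an independent mark $y$, with law $P_{\theta_-}$ if $u<0$ and $P_{\theta_+}$ otherwise. Summing over the points of $\Pi_1,\ldots,\Pi_n$, define

$$S_n^\mu(z)=\Delta\sum_{0\le nu<z}(\mu-y)\quad(z\ge0),\qquad S_n^\mu(z)=-\Delta\sum_{z\le nu<0}(\mu-y)\quad(z<0).$$

This is a two-sided compound Poisson process whose law does not depend on $n$. Huh's process is $\varphi_n(z)=nh\{\widehat\Lambda(\tau+z/n)-\widehat\Lambda(\tau)\}$. Put $\delta_n=h^\beta+\{\log n/(nh)\}^{1/2}$, which tends to zero at a polynomial rate.

**THEOREM 3.1.** *Under (A1)–(A4), the observations and the $\Pi_i$ can be constructed on one probability space so that, almost surely,*

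$$\sup_{|z|\le\log^2n}\Big|\varphi_n(z)-\frac{2K(0)}{\Delta f(\tau)}S_n^{\mu_1}(f(\tau)z)\Big|=O(\delta_n\log^2n),\tag{3.1}$$

$$\sup_{x\in W_n}\big|\widehat L_n(x)-\widehat L_n(\tau)-S_n^{\mu_0}(nf(\tau)(x-\tau))\big|=O(\delta_n\log^2n).\tag{3.2}$$

By (3.1), the weak limit of $\varphi_n(z)$ has an atom at zero. The Brownian limit in Theorem 3.1 of Huh (2004) therefore cannot hold as stated. The Lyapounov condition in his proof fails, because each observation between $\tau$ and $\tau+z/n$ contributes a term of order one.

By (3.2), $nf(\tau)(\tau_n^B-\tau)$ converges in law to $\int ze^{S(z)}dz/\int e^{S(z)}dz$, where $S=S_1^{\mu_0}$. This is the usual efficient limit for squared error.

Theorem 3.1 treats all sample sizes jointly, so it also yields pathwise results. Let

$$\mathcal S_q=\sum_n n^{-1}a_n^{q}e^{-a_n}.$$

**THEOREM 3.2.** *Under (A1)–(A5),*

$$P\big(nf(\tau)\kappa_1|\widetilde\tau_n-\tau|>a_n\text{ infinitely often}\big)=\begin{cases}0,&\mathcal S_{-1/2}<\infty,\\1,&\mathcal S_{-1/2}=\infty.\end{cases}$$

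*The same holds for $\tau_n^M$ with $\kappa$ in place of $\kappa_1$. Moreover, $\limsup_n nf(\tau)|\tau_n^B-\tau|/\lambda_n\ge1/\kappa$ almost surely.*

Lower bounds for arbitrary estimators are proved in submodels where only $\tau$ is unknown. Fix $f$ satisfying (A2). Fix $\beta$-Hölder functions $\eta^-,\eta^+$ from $[0,1]$ into the interior of the natural parameter space, with $\eta^-<\eta^+$ on $Q$. Let $\mathbb P_\tau$ be the law of the data when $\eta=\eta^-$ on $[0,\tau)$ and $\eta=\eta^+$ on $[\tau,1]$. Call $\{\mathbb P_\tau:\tau\in Q\}$ a *location submodel*. In it, $\kappa$, $I_0$ and $\chi$ are functions of $\tau$, and estimators may use $f$, $\eta^-$ and $\eta^+$.

**THEOREM 3.3.** *Let $a_n$ satisfy (A5).*

*(i) If $\mathcal S_{1/2}<\infty$ and (A1)–(A4) hold, then almost surely, for all large $n$,*

$$|\widehat\tau_n-\tau|\le r_n\le\frac{a_n}{2nf(\tau)\kappa}.$$

*(ii) If $\mathcal S_{1/2}=\infty$, then for every location submodel, every sequence of estimators $T_n$ and Lebesgue almost every $\tau\in Q$,*

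$$\mathbb P_\tau\Big(|T_n-\tau|>\frac{a_n}{2nf(\tau)\kappa}\text{ infinitely often}\Big)=1.$$

A constant estimator shows that an exceptional set is needed in (ii). By (i), the computable intervals $\widehat\tau_n\pm r_n$ cover $\tau$ simultaneously for all $n\ge N$, with probability tending to one as $N\to\infty$.

For $a_n=\lambda_n+t\log\lambda_n$, the series $\mathcal S_{1/2}$ converges exactly when $t>3/2$, and $\mathcal S_{-1/2}$ exactly when $t>1/2$. This identifies the constants

$$\mathcal L(T)=\limsup_{n\to\infty}\frac{nf(\tau)|T_n-\tau|}{\log\log n}.$$

**COROLLARY 3.1.** *Assume (A1)–(A4) and take $a_n=\lambda_n+2\log\lambda_n$ in (2.2). Almost surely,*

$$\mathcal L(\widetilde\tau)=\frac1{\kappa_1},\qquad\mathcal L(\tau^M)=\frac1\kappa,\qquad\mathcal L(\tau^B)\ge\frac1\kappa,\qquad\mathcal L(\widehat\tau)\le\frac1{2\kappa}.$$

*In a location submodel, every estimator has $\mathcal L(T)\ge1/(2\kappa)$ almost surely, for almost every $\tau$.*

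The last theorem shows how much of this gain is compatible with the rate $n^{-1}$ in probability.

**THEOREM 3.4.** *(i) Assume (A1)–(A4). If $n(T_n-\tau)=O_p(1)$, then $P(T_n^*=T_n)\to1$, and $\mathcal L(T^*)\le1/\chi$ almost surely.*

*(ii) In a location submodel, suppose that $n(T_n-\tau)=O_p(1)$ under $\mathbb P_\tau$ for almost every $\tau\in Q$. Then, for almost every $\tau\in Q$, $\mathcal L(T)\ge1/\chi$ almost surely under $\mathbb P_\tau$.*

Applied to $\tau_n^B$, the correction keeps the efficient limit law and, by (2.1), strictly lowers the almost sure constant. If $2\kappa\le I_0$, the corrected estimator is optimal in both senses. This always happens for Gaussian responses. If $I_0<2\kappa$ throughout $Q$, an estimator as in (ii) can attain $1/(2\kappa)$ only on a null set of locations.

## 4. NUMERICAL IMPLEMENTATIONS

On $W_n$, the function $\widehat L_n$ is a step function with $O(\log^2n)$ steps almost surely. The two suprema in (2.2) are its running maxima from the left and from the right. After sorting, one pass finds their crossing. The estimator $T_n^*$ is the projection of $T_n$ onto $[\sup D_n-\rho_n,\ \inf D_n+\rho_n]$.

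Table 4.1 evaluates the formulas of Section 2. Its first two rows use the one-sided levels of the examples in Huh (2004). The third row shows that $I_0<2\kappa$ does occur. The entries are limits and make no claim about moderate sample sizes.

TABLE 4.1 *Iterated logarithm constants*

| Responses at the jump | Huh, $1/\kappa_1$ | Maximum likelihood, $1/\kappa$ | Best with error $O_p(n^{-1})$, $1/\chi$ | Best overall, $1/(2\kappa)$ |
|---|---|---|---|---|
| Bernoulli, logits $-1.5$ and $1.5$ | 4.39 | 4.39 | 2.20 | 2.20 |
| Poisson, means $e^{2.5}$ and $e^{1.5}$ | 2.02 | 1.63 | 0.82 | 0.82 |
| Poisson, means $10^{-4}$ and $10^{-1}$ | 65.8 | 17.9 | 10.1 | 8.94 |

## 5. PROOFS

Positive constants $c$ and $C$ may change from line to line. "Eventually" means for all large $n$, almost surely.

Identify the $i$th observation with the single marked point $(f(\tau)(X_i-\tau),Y_i)$. Put $w_n=n^{-1}\log^3n$. Let $\Omega_n$ be the event that, for every $i\le n$, this point and $\Pi_i$ have the same restriction to $|u|\le w_n$.

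**LEMMA 5.1.** *Under (A1) and (A2), there is a coupling for which $\Omega_n$ holds eventually and $P(\Omega_n^c)\le Cn^{-\beta/3}$. In a location submodel, the coupling is measurable in $\tau$ and $C$ does not depend on $\tau$.*

PROOF. On $|u|\le w_i$, the intensity measures of the $i$th observation and of $\Pi_i$ differ by at most $Cw_i^{1+\beta}$ in total variation. The same bound then holds for the laws of the Poisson processes with these intensities. A process with at most one point and total intensity $p$ is within $p^2$ of the Poisson process with the same intensity. Hence the two restrictions can be coupled to agree outside an event of probability $Cw_i^{1+\beta}$. Use the maximal coupling, which is given explicitly by the densities and is measurable in $\tau$, independently for each $i$.

Since $\sum w_i^{1+\beta}<\infty$, only finitely many couplings fail. The points with those indices eventually lie outside $|u|\le w_n$. As $w_n$ decreases for large $n$, $\Omega_n$ holds eventually. Splitting the indices at $\sqrt n$ gives

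$$P(\Omega_n^c)\le C\sqrt n\,w_n+C\sum_{i>\sqrt n}w_i^{1+\beta}\le Cn^{-\beta/3}.\qquad\square$$

Write $\sum^x$ for $\sum_{j\le n:\,\tau\le X_j<x}$ when $x\ge\tau$, and for $-\sum_{j\le n:\,x\le X_j<\tau}$ when $x<\tau$.

**LEMMA 5.2.** *Assume (A1)–(A4). Eventually $|\widetilde\tau_n-\tau|\le n^{-1}\log^2n$. Almost surely, $\widehat\theta_\pm-\theta_\pm$ and $\widehat f-f(\tau)$ are $O(\delta_n)$, and uniformly in $|x-\tau|\le3n^{-1}\log^2n$,*

$$nh\{\widehat\Lambda(x)-\widehat\Lambda(\tau)\}=\frac{2K(0)}{f(\tau)}\sum\nolimits^x(\mu_1-Y_j)+O(\delta_n\log^2n),$$

$$\widehat L_n(x)-\widehat L_n(\tau)=\Delta\sum\nolimits^x(\mu_0-Y_j)+O(\delta_n\log^2n)\qquad(x\in W_n).$$

PROOF. The responses have a uniformly bounded conditional exponential moment. Let $g(y)$ be $1$, $y^+$ or $y^-$. Apply Bernstein's inequality to the intervals with endpoints in $n^{-1}\mathbb Z$, and then use monotonicity and the Borel–Cantelli lemma. Eventually, for all intervals $J\subset[0,1]$,

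$$\Big|\sum_{j\le n}g(Y_j)1_J(X_j)-nE\{g(Y)1_J(X)\}\Big|\le C\{(n|J|\log n)^{1/2}+\log n\}.\tag{5.1}$$

On $[0,1]$, both $K$ and $K'$ are integrals of indicators of intervals against finite signed measures. So the kernel averages of $1$ and $Y_j$, formed with $K$ or $K'$, are uniformly within $O(\delta_n)$ of their means. It follows that, uniformly on $Q$,

$$\widehat\Lambda(x)=\Lambda\int_{|x-\tau|/h}^\infty K(u)\,du+O(\delta_n).$$

Since $K(0)>0$, every $x\in Q$ with $\widehat\Lambda(x)\ge\widehat\Lambda(\tau)-\delta_n$ satisfies $|x-\tau|\le C\delta_nh$. In that range, $\widehat m_\pm(x)=m_\pm+O(\delta_n)$ and $\widehat f_\pm(x)=f(\tau)+O(\delta_n)$. This proves the claims on $\widehat\theta_\pm$ and $\widehat f$.

Remain in that range, which contains $|x-\tau|\le3n^{-1}\log^2n$ for large $n$. Because $K(1)=0$, $\widehat m_+$ is absolutely continuous between design points, with

$$\widehat m_+'(x)=-\frac1{nh^2\widehat f_+(x)}\sum_{X_j\ge x}K'\Big(\frac{X_j-x}h\Big)\{Y_j-\widehat m_+(x)\}=O(\delta_n/h).$$

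The same bound holds for $\widehat m_-'$. When $x$ passes $X_j$, that observation moves from the right average to the left one, with weight $K(0)$. Thus $\widehat\Lambda$ jumps by

$$\frac{K(0)}{nhf(\tau)}\{m_++m_--2Y_j+O(\delta_n)(1+|Y_j|)\}.$$

Add the jumps and the continuous part, and apply (5.1):

$$nh\{\widehat\Lambda(x)-\widehat\Lambda(\tau)\}=\frac{2K(0)}{f(\tau)}\sum\nolimits^x(\mu_1-Y_j)+O\{\delta_n(n|x-\tau|+\log n)\}.$$

If $n|x-\tau|\ge\log^2n$, then (5.1) gives $\sum^x(\mu_1-Y_j)=-n|x-\tau|\{f(\tau)\Lambda/2+o(1)\}$. This localizes $\widetilde\tau_n$. The expansion of $\widehat L_n$ follows from (5.1) and the bounds on $\widehat\theta_\pm$. $\square$

The next two lemmas concern $z\ge0$. They hold equally on the left, with $\kappa_-$ in place of $\kappa_+$. Fix $\mu\in(m_-,m_+)$, and write $S_n=S_n^\mu$, $S=S_1$ and $\kappa'=\kappa_+(\mu)$. For $A>0$ let

$$V_n=\sup\{z\ge0:S_n(z)\ge-A\},\qquad M_n=\sup\Big\{z\ge0:S_n(z)\ge\sup_{[0,z]}S_n-A\Big\}.$$

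**LEMMA 5.3.** *For each $A>0$, some $A_0>0$ and all large $\ell$:*

(a) $P(V_1\ge\ell)\le C\ell^{-1/2}e^{-\kappa'\ell}$;

(b) $P(M_1\ge\ell)\le C\ell^{-3/2}e^{-\kappa'\ell}$;

(c) $P(-A_0\le S(\ell)\le0)\ge c\ell^{-1/2}e^{-\kappa'\ell}$;

(d) $P(\sup_{[0,\ell]}S\le0,\ S(\ell)\ge-A_0)\ge c\ell^{-3/2}e^{-\kappa'\ell}$.

*For $\mu=\mu_0$, the constants in (a) and (c) are uniform over a location submodel.*

PROOF. With $s=(\theta_+-\theta_\mu)/\Delta\in(0,1)$, one has $Ee^{sS(z)}=e^{-\kappa'z}$. For an event $G$ determined on $[0,\ell]$,

$$P(G)=e^{-\kappa'\ell}\,\widetilde E\big[e^{-sS(\ell)};G\big].\tag{5.2}$$

Under $\widetilde P$ the points have rate $1-\kappa'$ and the marks have law $P_{\theta_\mu}$, so $S$ is centered. The Berry–Esseen theorem gives

$$\sup_y\widetilde P(y\le S(\ell)\le y+1)\le C(1+\ell)^{-1/2},\qquad\widetilde P(-A_0\le S(\ell)\le0)\ge\ell^{-1/2}.\tag{5.3}$$

The first bound holds for all $\ell\ge0$. The second holds for a sufficiently large fixed $A_0$ and all large $\ell$. This proves (c).

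Choose $s'>s$ with $Ee^{s'S(1)}\le1$, taking $s'=1$ when $\mu=\mu_0$. The supermartingale maximal inequality gives $P(\sup_{z\ge0}S(z)\ge y)\le e^{-s'y}$. Hence

$$P(V_1>\ell)\le e^{-\kappa'\ell}\,\widetilde E\big[e^{-sS(\ell)}\min\{1,e^{s'(S(\ell)+A)}\}\big].$$

The integrand decays exponentially as $S(\ell)\to\pm\infty$, so (5.3) gives (a). Uniformity in (a) and (c) follows by compactness.

For (d), suppose there are $N\ge1$ points in $[0,\ell]$ and their jumps have a nonpositive sum. Rotating the jumps cyclically, so as to start after a largest partial sum, makes all partial sums nonpositive. By exchangeability, the event in (d) has $\widetilde P$-probability at least $(2\ell)^{-1}\{\ell^{-1/2}-\widetilde P(N>2\ell)\}$. Now apply (5.2).

For (b), the following bound of Kozlov (1976) is used. A centered nondegenerate random walk with finite variance stays above $-y$ for $N$ steps with probability at most $C(1+y)N^{-1/2}$, for all $y\ge0$. The standard division into thirds then gives, for integers $y\ge0$,

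$$\widetilde P\Big(\min_{i\le N}S(i)\ge-A,\ y\le S(N)+A<y+1\Big)\le C(1+y)N^{-3/2}.$$

Indeed, the first third stays above $-A$, and $S(N-i)-S(N)\ge-y-1$ for $i\le N/3$. Given these two parts, the middle increment must lie in a unit interval, to which (5.3) applies. By (5.2),

$$P\Big(\min_{i\le N}S(i)\ge-A\Big)\le CN^{-3/2}e^{-\kappa'N}.$$

Reversing the increments gives the same bound for $P(S(N)\ge\sup_{[0,N]}S-A)$. Now take the right-continuous version of $S$, and stop at the first $z\in[N-1,N]$ with $S(z)\ge\sup_{[0,z]}S-A$. With conditional probability at least $e^{-1}$, there is no further jump before $N$. So such a $z$ exists with probability at most $CN^{-3/2}e^{-\kappa'N}$. Summation over $N$ proves (b). $\square$

**LEMMA 5.4.** *Let $\ell_n\to\infty$, with $\ell_n/n$ nonincreasing for large $n$.*

(a) *If $\sum n^{-1}\ell_n^{1/2}e^{-\kappa'\ell_n}<\infty$, then $V_n\le\ell_n$ eventually.*

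(b) *If $\sum n^{-1}\ell_n^{-1/2}e^{-\kappa'\ell_n}<\infty$, then $M_n\le\ell_n$ eventually.*

(c) *If $\mu=\mu_0$, then $\sup_{z\ge0}S_n(z)\le u_n$ eventually.*

PROOF. Suppose $V_n>\ell_n$, and choose $v>\ell_n/n$ with $S_n(nv)\ge-A$. Let $i\ge n$ be the least index for which $\Pi_{i+1}$ has a point in $[0,v)$. Then $S_i(iv)=S_n(nv)$, so $V_i\ge iv>\ell_i$, and $\Pi_{i+1}$ has a point in $[0,V_i/i)$. For fixed $i$, the probability that $V_i>\ell_i$ and that such a point exists is at most

$$i^{-1}E[V_1;V_1>\ell_i]\le Ci^{-1}\ell_i^{1/2}e^{-\kappa'\ell_i}.$$

This is summable, which proves (a). The condition defining $M_n$ at $z=nv$ is also unchanged until a new point enters $[0,v)$. The same argument, with Lemma 5.3(b), proves (b).

For (c), suppose $S_n(nv)>u_n$. Let $i\le n$ be the largest index for which $\Pi_i$ has a point in $[0,v)$. Then $S_i(iv)>u_n$. If this happens for infinitely many $n$, the indices $i$ are unbounded, because each $\sup S_i$ is finite. For large $i$, it follows that $\sup_{z\ge0}S_i(z)>u_i$ and that $\Pi_i$ has a point in $[0,V_i/i)$.

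By symmetry in $\Pi_1,\ldots,\Pi_i$, this event has probability at most $i^{-1}E[N;\sup_{z\ge0}S(z)>u_i]$, where $N$ counts the points of $\Pi_1$ in $[0,V_1)$. The variable $N$ has an exponential tail by Lemma 5.3(a), and $P(\sup_{z\ge0}S(z)>u)\le e^{-u}$. The probability is therefore at most $Ci^{-1}u_ie^{-u_i}$, which is summable. $\square$

The divergence assertions are proved along a subsequence. Starting from a large $n_1$, put

$$\alpha_k=a_{n_k},\qquad n_{k+1}=\lceil n_k(1+1/\alpha_k)\rceil,\qquad\nu_k=\lceil n_k/\alpha_k\rceil,$$

$$p_k=\alpha_k^{q-1}e^{-\alpha_k},\qquad d_{jk}=\alpha_k(1-n_j/n_k),$$

where $q=\pm1/2$. The terms of $\mathcal S_q$ with $n_k\le n<n_{k+1}$ add up to at most $2p_k$. Thus $\mathcal S_q=\infty$ implies $\sum p_k=\infty$.

**LEMMA 5.5.** *Assume (A5). Let $R_k$ be determined by the restrictions of $\Pi_1,\ldots,\Pi_{n_k}$ to an interval of length at most $C\alpha_k/n_k$. Let $R_k$ imply that $\Pi_1,\ldots,\Pi_{\nu_k}$ have no point in that interval. Suppose that $P(R_k)\le Cp_k$ and*

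$$P(R_j\cap R_k)\le Cp_je^{-cd_{jk}}\qquad\text{whenever }\nu_k<n_j<n_k.\tag{5.4}$$

*Then $E(\sum_{k\le N}1_{R_k})^2\le C(\sum_{k\le N}p_k)^2$ for all $N$.*

PROOF. The emptiness condition has probability at least $c$. The event $R_k$ is its intersection with an event $R_k'$ determined by $\Pi_{\nu_k+1},\ldots,\Pi_{n_k}$, so $P(R_k')\le Cp_k$. If $n_j\le\nu_k$, independence gives $P(R_j\cap R_k)\le Cp_jp_k$.

For the other pairs $j<k$, one has $1+(k-j)/\alpha_k\le n_k/n_j\le\alpha_k$. Hence $k-j\le\alpha_k^2$, and

$$d_{jk}\ge\tfrac12\min(\alpha_k,k-j)\ge\tfrac12(k-j)^{1/2}.$$

By (5.4), these pairs and the diagonal contribute at most $C\sum_{k\le N}p_k$. Since $\sum_{k\le N}p_k\ge p_1$, the result follows. $\square$

**LEMMA 5.6.** *Let $0\le H_k\le1$ be random variables, and let $p_k>0$ be any numbers with $\sum p_k=\infty$ and $E(\sum_{k\le N}H_k)^2\le C(\sum_{k\le N}p_k)^2$. Let the events $E_k$ belong to the $\sigma$-field generated by a semi-algebra $\mathcal B$. If, for one $c>0$,*

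$$\liminf_k p_k^{-1}E[H_k;E_k\cap B]\ge cP(B)\qquad\text{for all }B\in\mathcal B,$$

*then almost surely infinitely many $E_k$ occur.*

PROOF. Put $Z_N=\sum_{k\le N}H_k1_{E_k}/\sum_{k\le N}p_k$, so that $EZ_N^2\le C$. The inequality $\liminf_NE[Z_N;B]\ge cP(B)$ holds on the algebra generated by $\mathcal B$. It extends to the generated $\sigma$-field by approximation, because

$$|E[Z_N;B]-E[Z_N;G]|\le\{CP(B\triangle G)\}^{1/2}.$$

Take $G$ to be the event that only finitely many $E_k$ occur. On $G$, $Z_N\to0$. Uniform integrability gives $E[Z_N;G]\to0$, and so $P(G)=0$. $\square$

**PROOF OF THEOREM 3.1.** By Lemma 5.2, eventually

$$\{x:|x-\tau|\le n^{-1}\log^2n\}\subset W_n\subset\{x:|x-\tau|\le3n^{-1}\log^2n\}.$$

On $\Omega_n$, for large $n$, the identity $\Delta\sum^x(\mu-Y_j)=S_n^\mu(nf(\tau)(x-\tau))$ holds throughout the larger set. Combine Lemmas 5.1 and 5.2. $\square$

**PROOF OF THEOREM 3.2.** Take $(\mu,\kappa')=(\mu_1,\kappa_1)$ for $\widetilde\tau_n$, and $(\mu_0,\kappa)$ for $\tau_n^M$. Let $z_n$ be the estimation error multiplied by $nf(\tau)$. By Theorem 3.1 and Lemma 5.2, there is eventually an interval $J_n\supset\{|z|\le f(\tau)\log^2n\}$ such that $z_n$ lies in the closure of

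$$\Big\{z\in J_n:\ S_n(z)\ge\sup_{J_n}S_n-\tfrac12\Big\}.\tag{5.5}$$

If $\mathcal S_{-1/2}<\infty$, apply Lemma 5.4(b) on both sides, with $A=1$ and $\ell_n=a_n/\kappa'$. This gives $|z_n|\le a_n/\kappa'$ eventually.

Suppose $\mathcal S_{-1/2}=\infty$, and take $q=-1/2$. By symmetry, assume $\kappa'=\kappa_+(\mu)$. By Lemma 5.4(a) and (A5), there is a constant $D$ such that eventually $S_n(z)<0$ for all $z<-Da_n$. Put $\ell_k=\alpha_k/\kappa'$. Let $R_k$ be the event that $\Pi_1,\ldots,\Pi_{\nu_k}$ have no point in $n_k^{-1}[-D\alpha_k,\ell_k+2]$ and

$$S_{n_k}\le0\text{ on }[-D\alpha_k,\ell_k+1],\qquad S_{n_k}\le A_1\text{ on }[0,\ell_k+2],\qquad S_{n_k}(\ell_k+2)\ge1.$$

To choose $A_1$, fix $0<c_1<c_2$ such that a jump on the right falls in $[c_1,c_2]$ with positive probability. This is possible because the equivalent tilted jump law is centered and nondegenerate. Set $A_1=c_2\lceil(A_0+1)/c_1\rceil$.

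The emptiness condition has probability bounded below. Conditioning on it multiplies the rate by $1-O(1/\alpha_k)$, which changes the effective lengths by $O(1)$. The left half stays nonpositive with probability bounded below, by its negative drift. On the right, use Lemma 5.3(d) up to $\ell_k+1$, followed by exactly $\lceil(A_0+1)/c_1\rceil$ jumps, all in $[c_1,c_2]$. This gives $P(R_k)\ge cp_k$. Lemma 5.3(b), with $A=A_1$, gives $P(R_k)\le Cp_k$.

For $j<k$, put $v=(\ell_k+2)/n_k\le(\ell_j+2)/n_j$. On $R_j\cap R_k$, the points of $\Pi_{n_j+1},\ldots,\Pi_{n_k}$ in $[0,v)$ contribute at least $1-A_1$. Their sum is independent of $R_j$ and has the law of $S((n_k-n_j)v)$, where $(n_k-n_j)v\ge d_{jk}$. So (5.2) gives (5.4).

By Lemma 5.5, the ratios $\sum_{k\le N}1_{R_k}/\sum_{k\le N}p_k$ are bounded in $L^2$, and their means are bounded below. They cannot tend to zero almost surely. Thus infinitely many $R_k$ occur with positive probability. For large $k$, $R_k$ and (5.5) force $z_{n_k}\ge\ell_k+1$. The estimators are symmetric in the observations, so the Hewitt–Savage law raises the probability in the theorem to one.

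For $\tau_n^B$, use instead $n_k=k^{5k}$, so that $\lambda_{n_k}\sim\log k$. The expected number of points of $\Pi_1,\ldots,\Pi_{n_{k-1}}$ with $n_k|u|\le3f(\tau)\log^2n_k$ is summable. On that range, $S_{n_k}^{\mu_0}$ therefore eventually equals the process $S_k'$ obtained by omitting $\Pi_1,\ldots,\Pi_{n_{k-1}}$. The $S_k'$ are independent.

Fix $\varepsilon\in(0,1)$ and put $\ell=(1-\varepsilon)\kappa^{-1}\log k$. For a large fixed $C$, consider the event

$$\int_{-\infty}^0(1+|z|)e^{S_k'(z)}dz\le C,\qquad S_k'\le0\text{ on }[0,\ell],\qquad S_k'\ge\sqrt\ell\text{ on }[\ell+1,\ell+2].$$

Use Lemma 5.3(d), then $O(\sqrt\ell)$ jumps in $[c_1,c_2]$ within one unit, and then one unit without jumps. This bounds the probability below by $\exp\{-\kappa\ell-O(\sqrt\ell\log\ell)\}$, which is not summable in $k$. The event thus occurs infinitely often.

On this event, the integral of $(z-\ell)e^{S_k'(z)}$ over the rescaled window is at least $e^{\sqrt\ell-1}-e(\ell^2+C\ell)$, even if the exponent is perturbed by at most one. This is positive for large $k$. By (3.2), $n_kf(\tau)(\tau_{n_k}^B-\tau)>\ell$ infinitely often. Let $\varepsilon\downarrow0$. $\square$

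**PROOF OF THEOREM 3.3.** (i) By Lemma 5.2, eventually

$$a_n-2<2nf(\tau)\kappa r_n<a_n.$$

Condition (A5) gives $a_{n+1}-a_n\le a_n/(2n)$, so $(a_n-2)/n$ is nonincreasing for large $n$. Apply Lemma 5.4(a) on both sides, with $\mu=\mu_0$, $A=1$ and $\ell_n=(a_n-2)/\kappa$. Together with (3.2), it shows that eventually

$$\sup_{|t-\tau|\ge2r_n}\widehat L_n(t)<\widehat L_n(\tau).$$

The inequality in (2.2) then holds at $x=\tau+r_n$ and fails at $x=\tau-r_n$. Its left side is nondecreasing in $x$ and its right side is nonincreasing. Hence $|\widehat\tau_n-\tau|\le r_n$.

(ii) Take $q=1/2$ and $\mu=\mu_0$. Let $\tau$ be uniform on $Q$ and, given $\tau$, use the coupling of Lemma 5.1. Write $P$ for the joint law. The function $\psi(\tau)=f(\tau)\kappa(\tau)$ is positive and $\beta$-Hölder on $Q$. Put

$$E_k(\tau)=\{2n_k\psi(\tau)|T_{n_k}-\tau|>\alpha_k\}.$$

By Fubini's theorem, it suffices to show that infinitely many $E_k$ occur $P$-almost surely.

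*Pairing the locations.* Starting at the left end of $Q$, lay down consecutive intervals $[t,t+2d)$ with $d=(\alpha_k+1)/\{n_k\psi(t)\}$, as long as they fit. Let $\tau\mapsto\tau'$ exchange the two halves of each interval by translation. This involution preserves Lebesgue measure. By Hölder continuity, uniformly in $\tau$,

$$\ell_k:=n_kf(\tau)|\tau'-\tau|=\{\alpha_k+1+o(1)\}/\kappa(\tau).$$

For large $k$, the distance $|\tau'-\tau|$ exceeds the sum of the errors permitted at $\tau$ and at $\tau'$. So every sample belongs to $E_k(\tau)\cup E_k(\tau')$.

Let $A=A_0+1$. Define the data event $G_k(\tau)$ by two conditions:

- none of $X_1,\ldots,X_{\nu_k}$ lies between $\tau$ and $\tau'$;
- the log-likelihood ratio of $\tau'$ to $\tau$, based on $n_k$ observations, has absolute value at most $A$.

Then $G_k(\tau)=G_k(\tau')$. Its Poisson counterpart $R_k$ requires that $\Pi_1,\ldots,\Pi_{\nu_k}$ have no point between $0$ and $\pm\ell_k/n_k$, and that $|S_{n_k}(\pm\ell_k)|\le A+1$. The sign is that of $\tau'-\tau$. For unpaired $\tau$, both events are empty.

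An observation between $\tau$ and $\tau'$ contributes $\pm\Delta(\mu_0-Y_j)+O\{|\tau'-\tau|^\beta(1+|Y_j|)\}$ to the log-likelihood ratio. By Markov's inequality, the remainders total at most one, outside an event of probability $O(n_k^{-\beta/3})$. This probability is $o(p_k)$ by (A5). As in the preceding proof, the emptiness condition costs only a constant factor. Lemmas 5.1 and 5.3(a), (c) therefore give, uniformly over paired $\tau$,

$$\mathbb P_\tau(G_k)\ge cp_k,\qquad P(G_k\setminus R_k\mid\tau)=o(p_k),\qquad P(R_k\mid\tau)\le Cp_k.\tag{5.6}$$

*Second moment.* Fix $\tau$ and $j<k$. If $R_j$ and $R_k$ concern opposite sides, they are independent, and (5.4) holds because $d_{jk}\le\alpha_k$.

Otherwise, suppose both concern the right side. Write

$$S_{n_j}(\ell_j)=\xi_0+\xi_1,\qquad S_{n_k}(\ell_k)=\xi_0+\xi_2,$$

where $\xi_0$ sums over the common points. The three variables are independent, with the laws of $S(v)$, $S(\ell_j-v)$ and $S(w)$. Here $v\le\ell_kn_j/n_k$ and $w=\ell_k-v\ge d_{jk}$. For $n_1$ large, $\ell_j\le\ell_k+1$, so $\ell_j-v\le w+1$.

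On $R_j\cap R_k$, one has $|\xi_0+\xi_1|\le A+1$ and $\xi_2-\xi_1\ge-2A-2$. Tilt $\xi_0$ and $\xi_1$ as in (5.2), leave $\xi_2$ unchanged, and apply (5.3) to $\xi_0$. This yields

$$P(R_j\cap R_k\mid\tau)\le Ce^{-\kappa\ell_j}(1+v)^{-1/2}\,\widetilde P(\xi_2-\xi_1\ge-2A-2).$$

Now $\xi_1$ is centered, while $\xi_2$ keeps its negative drift. For small $t>0$,

$$\log\widetilde Ee^{t(\xi_2-\xi_1)}\le-ctw+Ct^2(w+1).$$

So the last probability is at most $Ce^{-cw}$. Since $\ell_j\le(1+v)(1+w)$, (5.4) follows, uniformly in $\tau$. Lemma 5.5, integrated over $\tau$, gives the second moment condition of Lemma 5.6 with $H_k=1_{R_k}$.

*First moment.* Let $B=\{\tau\in J\}\cap F$, where $J\subset Q$ is an interval and $F$ depends on finitely many observations. These sets form a semi-algebra that generates the $\sigma$-field of $\tau$ and the data. The likelihood bound on $G_k$ gives, for large $k$,

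$$\mathbb P_\tau(F\cap G_k\cap E_k(\tau))+\mathbb P_{\tau'}(F\cap G_k\cap E_k(\tau'))\ge e^{-A}\,\mathbb P_\tau(F\cap G_k).$$

For large $k$, the only condition that $G_k$ places on the observations determining $F$ is that they avoid an interval of vanishing length. By independence,

$$\mathbb P_\tau(F\cap G_k)\ge\{\mathbb P_\tau(F)-o(1)\}\,\mathbb P_\tau(G_k).$$

Integrate over the paired intervals contained in $J$. They cover $J$ except for a set of measure $o(1)$. Since the pairing preserves measure, (5.6) gives

$$\liminf_kp_k^{-1}P(B\cap R_k\cap E_k)\ge cP(B),$$

with $c$ independent of $B$. Lemma 5.6 completes the proof. $\square$

**PROOF OF THEOREM 3.4.** (i) The sequence $a_n=u_n$ satisfies (A5) and $\mathcal S_{1/2}<\infty$. Theorem 3.3(i), Lemma 5.4(c) and (3.2) show that $\tau\in D_n$ eventually. Hence $|T_n^*-\tau|\le\rho_n$ eventually, and $\mathcal L(T^*)\le1/\chi$.

Put $\ell=(\lambda_n+\tfrac32\lambda_n^{3/4})/I_0$. Each of $S_n^{\mu_0}(\pm\ell)$ has mean at most $-I_0\ell$ and variance $O(\lambda_n)$. The largest further increase of the process beyond $\pm\ell$ is $O_p(1)$. Thus

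$$P\Big(\sup_{|z|\ge\ell}S_n^{\mu_0}(z)<-u_n-2\Big)\to1.$$

By (3.2), with probability tending to one, all of $D_n$ lies within $\ell/\{nf(\tau)\}$ of $\tau$. Also $nf(\tau)\rho_n-\ell\to\infty$ almost surely, because $\chi\le I_0$. Since $n(T_n-\tau)=O_p(1)$, the inclusion $D_n\subset[T_n-\rho_n,T_n+\rho_n]$ has probability tending to one. On that event $T_n^*=T_n$.

(ii) Corollary 3.1 already gives the bound $1/(2\kappa)$, so it remains to prove the bound $1/I_0$. Let $Q'$ be a closed interval in the interior of $Q$ on which $f(\tau)I(\eta^-(\tau),\eta^+(\tau))<M$, and let $\tau$ be uniform on $Q'$. Fix $\varepsilon\in(0,1)$, and now put

$$n_k=k^k,\qquad p_k=\frac1k,\qquad d_k=\frac{\log k}{Mn_k},\qquad E_k=\{T_{n_k}-\tau\ge(1-\varepsilon)d_k\}.$$

Let $\Gamma_k$ be the log-likelihood ratio of $\tau+d_k$ to $\tau$, based on $n_k$ observations. Let $G_k$ be the event that $\Gamma_k\le\log k$ and that none of the first $n_{k-1}$ design points lies in $[\tau,\tau+d_k)$. Put $H_k=k^{-1}e^{\Gamma_k}1_{G_k}\le1$.

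On $G_k$, $e^{\Gamma_k}$ is the likelihood ratio of the observations after the $n_{k-1}$th. So the conditional mean of $H_k$, given $\tau$ and the first $n_{k-1}$ observations, is at most $p_k$. This gives $EH_k^2\le p_k$ and $EH_jH_k\le p_jp_k$ for $j<k$.

Under $\mathbb P_{\tau+d_k}$, $\Gamma_k$ has mean at most $(1-c)\log k$ and variance $O(\log k)$. Also $n_{k-1}d_k\to0$. Hence $\mathbb P_{\tau+d_k}(G_k)\to1$ uniformly on $Q'$. The event $E_k$ contains $\{|T_{n_k}-\tau-d_k|\le\varepsilon d_k\}$, and $n_kd_k\to\infty$. The hypothesis on $T_n$, a translation and dominated convergence give $\int_{Q'}\mathbb P_{\tau+d_k}(E_k^c)\,d\tau\to0$. For $B=\{\tau\in J\}\cap F$ as before, $\mathbb P_{\tau+d_k}(F)\to\mathbb P_\tau(F)$, and therefore

$$p_k^{-1}E[H_k;E_k\cap B]=\frac1{|Q'|}\int_J\mathbb P_{\tau+d_k}(F\cap G_k\cap E_k)\,d\tau\to P(B).$$

By Lemma 5.6 and $\lambda_{n_k}\sim\log k$,

$$\limsup_n\frac{n(T_n-\tau)}{\lambda_n}\ge\frac{1-\varepsilon}M$$

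almost surely, for almost every $\tau\in Q'$. Let $\varepsilon$, $M$ and the endpoints of $Q'$ range over the rationals. By continuity, $\mathcal L(T)\ge1/I(\theta_-,\theta_+)$ almost surely, for almost every $\tau\in Q$. The same argument with $\tau-d_k$ gives $\mathcal L(T)\ge1/I(\theta_+,\theta_-)$. $\square$
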